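\documentclass[reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title[Last-iterate exponents on arbitrary data]{The Exact Last-Iterate Exponent of Stochastic Gradient Schemes on Arbitrary Data Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the last iterate of stochastic gradient descent (SGD) and stochastic heavy ball (SHB) for convex losses with $\gamma$-H\"older gradient, with no probabilistic assumption on the data. For step sizes $\Theta(t^{-p})$, a condition on sums of consecutive gradient errors gives $F(w_t)-F_*=O(t^{-r}\log^4t)$. For additive noise the condition is also necessary, up to an arbitrarily small change in $r$. We deduce exact almost sure exponents for dependent data. If the data are absolutely regular with coefficients $O(k^{-a})$ and the gradients have $q\ge2$ moments, the best exponent over $p$ is $\min\{\frac12,\frac{1+\gamma}{2+\gamma}\cdot\frac{q-1}{q}\cdot\frac{a}{1+a}\}$. We also find the exponent for long-memory noise, for anti-persistent noise and for sampling without replacement. In the i.i.d.\ setting of Hudiani, the exponent for SHB rises from $\frac{2\gamma^2}{(1+\gamma)(2+\gamma)}$ to $\frac1{2+\gamma}$.
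\end{abstract}

\keywords{stochastic gradient descent, stochastic heavy ball, last iterate, almost sure convergence, dependent data}

\maketitle

\section{Introduction}

Let $F:\R^d\to\R$ be a convex objective with minimum $F_*$, observed through convex losses $\ell_1,\ell_2,\dots$. This paper concerns the error $F(w_t)-F_*$ along a single run of
\begin{equation}\label{eq:shb}
w_{t+1}=w_t-\alpha_t\nabla\ell_t(w_t)+\beta(w_t-w_{t-1}),\qquad w_1=w_0,\quad \beta\in[0,1).
\end{equation}
This is SHB, and it is SGD when $\beta=0$. The usual model takes $\ell_t=\ell(Z_t,\cdot)$ with i.i.d.\ data $Z_t$ and $F=\E\,\ell(Z_1,\cdot)$. We say that a run has \emph{exponent} $r$ if $F(w_t)-F_*=O(t^{-r+\eta})$ for every $\eta>0$.

For Lipschitz gradients and noise of finite variance, Liu and Yuan \cite{LY} obtained the almost sure exponent $1/3$ for SGD and SHB. Ou, Paudice and Wang \cite{OPW} proved that $1/3$ is optimal for SGD. The exponent $1/2$ can be reached with increasing momentum \cite{SGD21}, or by SGD when the noise is sub-Gaussian \cite{LZ}. For $\gamma$-H\"older gradients and $\alpha_t=\Theta(t^{-p})$ with $p\in(\frac1{1+\gamma},1)$, Lei, Shi and Guo \cite{LSG} treated SGD. Hudiani \cite[theorem 2.7]{Hud} extended their rate to SHB. For non-negative convex losses and i.i.d.\ data, and until the first visit to a minimizer, that theorem gives the exponent
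\begin{equation}\label{eq:hud}
r_\gamma\min\{1-p,\ (1+\gamma)p-1\},\qquad r_\gamma=\tfrac{2\gamma}{1+\gamma}\ \text{ if }\beta>0,\qquad r_\gamma=1\ \text{ if }\beta=0 .
\end{equation}
All these proofs need the gradient errors to be martingale differences. They therefore do not apply to a time series, to the output of a Markov chain, or to a data set read in a prescribed order.

Several results do without martingales. Conditions on individual noise sequences go back to Kushner and Clark \cite{KC}. For linear stochastic approximation, Chong, Wang and Kulkarni \cite{CWK} found conditions of this kind that are equivalent to a prescribed rate. Lu, Meng and De Sa \cite{LMD} used sums of consecutive gradient errors to bound the gradient norm for smooth objectives, and the error under a Polyak--{\L}ojasiewicz condition. Qiu, Ma and Milzarek \cite{QMM} used time windows for momentum methods under a {\L}ojasiewicz inequality. For general convex objectives, Duchi et al.\ \cite{DAJJ} treated averaged iterates under mixing. The last iterate of shuffling methods on smooth finite sums has exponent $2/3$ \cite{CD,LZshuf}. We know of no earlier condition on the data that characterizes the last-iterate rate for general convex objectives.

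\subsection{Contribution}

We improve the last-iterate statement of \cite[theorem 2.7]{Hud} in three ways.

First, we replace independence by a deterministic condition on the realized losses. For additive noise we show that this condition is necessary as well as sufficient (theorem \ref{t:main}). The condition does not involve $\beta$, so the factor $r_\gamma$ in \eqref{eq:hud} is not a feature of the algorithm. The proof rests on a finite-horizon bound with absolute constants (theorem \ref{t:finite}).

Second, we compute the exact almost sure exponent, as a function of $p$, for polynomially mixing data (theorem \ref{t:mix}) and for gradient errors with any Hurst index (theorem \ref{t:hurst}).

Third, under the hypotheses of \cite{Hud} we obtain a strictly better exponent for every $\gamma<1$, and no stopping time is needed (corollary \ref{c:iid}). Table \ref{tab} summarizes the comparison.

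\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.55}
\begin{tabular}{|l|l|l|}
\hline
Algorithm & Data and gradient & Exponent for the best $p$\\ \hline\hline
SGD, SHB \cite{LY} & martingale noise, finite variance, $\gamma=1$ & $1/3$\\ \hline
SGD \cite{LZ} & sub-Gaussian martingale noise & $1/2$\\ \hline
SGD \cite{LSG,Hud} & i.i.d., $\ell\ge0$ & $\frac{\gamma}{2+\gamma}$\\ \hline
SHB \cite{Hud} & i.i.d., $\ell\ge0$ & $\frac{2\gamma^2}{(1+\gamma)(2+\gamma)}$\\ \hline\hline
SGD, SHB, cor.\ \ref{c:iid} & i.i.d., $\ell\ge0$ & $\frac1{2+\gamma}$\\ \hline
SGD, SHB, thm.\ \ref{t:mix} & mixing rate $k^{-a}$, $q$ moments & $\min\{\frac12,\frac{1+\gamma}{2+\gamma}\frac{q-1}q\frac a{1+a}\}$\\ \hline
SGD, SHB, thm.\ \ref{t:hurst} & Hurst index $H\ge\frac12$ & $1-H$\\ \hline
SGD, SHB, thm.\ \ref{t:hurst} & Hurst index $H\le\frac12$ & $\frac{(1+\gamma)(1-H)}{2+\gamma-2H}$\\ \hline
\end{tabular}
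\medskip
\caption{Almost sure last-iterate exponents for convex objectives.}\label{tab}
\end{table}

As in \cite{Hud,LSG}, and unlike \cite{LY,OPW}, every loss is assumed convex. For dependent data we also assume that the set of minimizers, or else the run itself, is bounded. Our optimality statements concern exponents and not logarithmic factors. We do not revisit the non-convex part of \cite{Hud}.

\section{Mathematical Model and Main Results}

\subsection{Notation and Assumptions}

A differentiable function $f:\R^d\to\R$ is \emph{$(\gamma,L)$-smooth} if $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\gamma$ for all $x,y$. Throughout, $\gamma\in(0,1]$. We write $x\lesssim y$ if $x\le Cy$ with $C$ independent of the time indices, and $x\asymp y$ if also $y\lesssim x$. Unless we say otherwise, $C$ may depend on the problem and on the realization. The set of minimizers of $F$ is $W_*$. For $s\le t$ and $K\subset\R^d$ put
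\begin{equation*}
A_{s,t}=\sum_{i=s}^{t-1}\alpha_i,\qquad
\D_K(s,t)=\sup_{w\in K}\Big\|\sum_{i=s}^{t-1}\alpha_i\big(\nabla\ell_i(w)-\nabla F(w)\big)\Big\| .
\end{equation*}
We call $\D_K$ the \emph{discrepancy}. All gradients in the sum are taken at one point $w$, so it does not involve the iterates.

\begin{assumption}\label{a:loss}
The functions $F,\ell_1,\ell_2,\dots$ are convex and $(\gamma,L)$-smooth, and $W_*\neq\emptyset$.
\end{assumption}

\begin{assumption}\label{a:step}
The step sizes are positive and non-random, and $\alpha_t\asymp t^{-p}$ for some $p\in(0,1)$.
\end{assumption}

The only link we require between the losses and $F$ is the following.

\begin{definition}
Let $r>0$. A pair $(s,t)$ is \emph{$r$-admissible} if $1\le s<t\le2s$ and $A_{s,t}\le s^r$. Condition $(D_r)$ holds if, for every ball $K$,
\begin{equation}\label{eq:Dr}
\D_K(s,t)\lesssim s^{-r/(1+\gamma)}+\sqrt{s^{-r}A_{s,t}}\qquad\text{for all $r$-admissible }(s,t).
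\end{equation}
\end{definition}

To interpret \eqref{eq:Dr}, let $\e=s^{-r}$ be the target error. Moving a distance $\e^{1/(1+\gamma)}$ from a minimizer raises $F$ by $O(\e)$. A steady push of total size $\sqrt{\e A}$, spread over a time $A$, can climb a slope of order $\sqrt{\e/A}$, and this also raises $F$ by $O(\e)$.

\subsection{Pathwise Convergence Rate}

For $m\ge1+\gamma$, let $\psi_m:\R\to\R$ be the even function with $\psi_m(0)=0$ and $\psi_m'(x)=\min\{x^{m-1},x^\gamma\}$ for $x\ge0$. The test objective $F_m(w)=\sum_{l=1}^d\psi_m(w^{(l)})$ is convex, has $\gamma$-H\"older gradient, and has $0$ as its only minimizer.

\begin{theorem}\label{t:main}
Let $\beta\in[0,1)$ and let assumption \ref{a:step} hold.
\begin{enumerate}
\item Let assumption \ref{a:loss} hold, and suppose that $W_*$ or the sequence $(w_t)$ is bounded. If $(D_r)$ holds with $0<r\le(1+\gamma)p$, then
\[
F(w_t)-F_*=\begin{cases}O(t^{-r}\log^4t)&\text{if } r\le1-p,\\ o(t^{p-1})&\text{if } r>1-p.\end{cases}
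\]
\item Let $0<r'<r$. There are $m_1,\dots,m_k\ge1+\gamma$, depending only on $r,r',\gamma$, with the following property. Let $(\xi_t)$ be any sequence in $\R^d$. Suppose that, for each $j$, the run with losses $F_{m_j}+\ip{\xi_t}{\cdot}$ satisfies $F_{m_j}(w_t)=O(t^{-r})$. Then the gradient errors $\xi_t$ satisfy $(D_{r'})$.
\end{enumerate}
\end{theorem}

The two parts together give a characterization.

\begin{corollary}\label{c:iff}
Let assumption \ref{a:step} hold, let $0<r\le\min\{1-p,(1+\gamma)p\}$, and let $(\xi_t)$ be any sequence in $\R^d$. The following are equivalent.
\begin{enumerate}
\item For every convex $F$ with $\gamma$-H\"older gradient and non-empty bounded $W_*$, the run with losses $F+\ip{\xi_t}{\cdot}$ has exponent $r$.
\item The errors $\xi_t$ satisfy $(D_{r'})$ for every $r'\in(0,r)$.
\end{enumerate}
In particular, whether (1) holds does not depend on $\beta$.
\end{corollary}

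\begin{remark}\label{r:range}
Little is lost by the restrictions on $r$. No exponent above $1-p$ can be guaranteed even without noise (lemma \ref{l:flat}). If $(D_r)$ holds with $r>(1+\gamma)p$, then \eqref{eq:Dr} with $t=s+1$ shows that the errors $\nabla\ell_s-\nabla F$ themselves tend to zero.
\end{remark}

Part 1 of theorem \ref{t:main} comes from a bound for a finite run in which gradients are evaluated at slightly displaced points. Momentum enters only through this displacement.

\begin{assumption}\label{a:run}
The functions $F,\ell_0,\dots,\ell_{n-1}$ are convex and $(\gamma,L)$-smooth, and
\[
z_{t+1}=z_t-\alpha_t\nabla\ell_t(w_t),\qquad 0\le t<n,
\]
for some points $w_t$ and some $\alpha_t>0$. The convex set $K$ contains $z_0,\dots,z_n$, and each $z_t$ is within distance $R$ of a point of $K\cap W_*$.
\end{assumption}

\begin{theorem}\label{t:finite}
There is an absolute constant $c_0>0$ with the following property. Let assumption \ref{a:run} hold with $n\ge1$, let $\e>0$, and put
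\[
h=(\e/L)^{1/(1+\gamma)},\qquad \theta=h^2/\e,\qquad J=\log(e+A_{0,n}/\theta).
\]
Suppose that $\alpha_t\le c_0\theta/J$ and $\|w_t-z_t\|\le h$ for $t<n$, and that $\D_K(s,t)\le h+\sqrt{\e A_{s,t}}$ for $0\le s<t\le n$. Then
\[
F(z_n)-F_*\le\max\Big\{\frac{20R^2}{A_{0,n}},\ 2\Big(\frac J{c_0}\Big)^4\e\Big\}.
\]
\end{theorem}

\subsection{Almost Sure Convergence Rate}

For a sequence $(Z_t)$ of random vectors, let $\chi(k)$ be its absolute regularity coefficient, also called the beta-mixing coefficient. It is the supremum over $t$ of the total variation distance between the joint law of $(Z_i)_{i\le t}$ and $(Z_i)_{i\ge t+k}$ and the product of their laws.

\begin{assumption}\label{a:mix}
The sequence $(Z_t)$ is stationary, $w_0$ is non-random, and $\ell_t=\ell(Z_t,\cdot)$, where $\ell$ is measurable and every $\ell(z,\cdot)$ is convex and $(\gamma,L)$-smooth. The function $F=\E\,\ell(Z_1,\cdot)$ is finite and $W_*\ne\emptyset$. For some $a\in(0,\infty]$ and $q\in[2,\infty]$,
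\[
\chi(k)=O(k^{-a}),\qquad \E\|\nabla\ell(Z_1,0)\|^q<\infty .
\]
An infinite value of $a$ or $q$ means that the condition holds for all finite values.
\end{assumption}

By H\"older continuity, the point $0$ may be replaced by any other point. Dominated convergence gives $\nabla F=\E\nabla\ell(Z_1,\cdot)$, so assumption \ref{a:loss} holds. Moments and mixing act through the single number
\begin{equation}\label{eq:b}
b=1-\Big(1-\frac1q\Big)\Big(1-\frac1{1+a}\Big),
\end{equation}
whose reciprocal is familiar from Rio's Fuk--Nagaev inequality for mixing sequences \cite{Rio}.

\begin{theorem}\label{t:mix}
Let $\beta\in[0,1)$, let assumption \ref{a:step} hold with $p>b$, and put
\[
r_1=\min\{p,\ (1+\gamma)(p-b)\},\qquad r_*=\min\{1-p,\ r_1\}.
\]
\begin{enumerate}
\item Let assumption \ref{a:mix} hold. Suppose that $W_*$ is bounded, or that the data are independent and $p>\frac12$. Then almost surely the run has exponent $r_*$. If $r_1>1-p$, then $F(w_t)-F_*=o(t^{p-1})$ almost surely.
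\item For every $r>r_*$ there is a problem satisfying assumption \ref{a:mix}, with a unique minimizer, for which $\limsup_t t^r(F(w_t)-F_*)=\infty$ almost surely.
\end{enumerate}
\end{theorem}

Maximizing $r_*$ over $p$ gives $\min\{\frac12,\frac{1+\gamma}{2+\gamma}(1-b)\}$, the value in table \ref{tab}. When all moments are finite, some $p$ guarantees the exponent $\frac12$ exactly when $a\ge1+2/\gamma$. For Lipschitz gradients the critical mixing rate is therefore $k^{-3}$.

\begin{corollary}\label{c:iid}
Let the data be i.i.d., let every $\ell(z,\cdot)$ be non-negative, convex and $(\gamma,L)$-smooth, and let $F=\E\,\ell(Z_1,\cdot)$ be finite with a minimizer $w_*$. Let $\beta\in[0,1)$ and let assumption \ref{a:step} hold with $p\in(\frac12,1)$. Then almost surely the run has exponent
\[
\min\{1-p,\ (1+\gamma)p-\gamma\}.
\]
If $p>\frac{1+\gamma}{2+\gamma}$, or if $\sup_z\ell(z,w_*)<\infty$, then $F(w_t)-F_*=o(t^{p-1})$ almost surely.
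\end{corollary}

Sums of gradient errors may also grow faster or more slowly than a square root. We say that the errors have \emph{Hurst index at most} $H\in[0,1)$ if, for every ball $K$ and every $\eta>0$,
\begin{equation}\label{eq:hurst}
\sup_{w\in K}\Big\|\sum_{i=s}^{s+n-1}\big(\nabla\ell_i(w)-\nabla F(w)\big)\Big\|\lesssim s^\eta n^H,\qquad1\le n\le s .
\end{equation}
Additive fractional Gaussian noise of index $H$ has this property almost surely. If $F$ is an average of finitely many losses and each epoch uses each loss once, then \eqref{eq:hurst} holds with $H=0$, whatever the order. Define
\[
\vartheta(H)=\frac{(1+\gamma)(1-H)}{1-H+\gamma H}\ \text{ for }H\le\tfrac12,\qquad \vartheta(H)=\frac{1-H}H\ \text{ for }H\ge\tfrac12 .
\]

\begin{theorem}\label{t:hurst}
Let $\beta\in[0,1)$, let assumption \ref{a:step} hold with non-increasing $\alpha_t$, and put $r_*=\min\{1-p,\vartheta(H)p\}$.
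\begin{enumerate}
\item If assumption \ref{a:loss} and \eqref{eq:hurst} hold and $W_*$ is bounded, then the run has exponent $r_*$. If moreover $\vartheta(H)p>1-p$, then $F(w_t)-F_*=o(t^{p-1})$.
\item For every $r>r_*$ there is a problem that almost surely satisfies the hypotheses of (1) and $\limsup_t t^r(F(w_t)-F_*)=\infty$.
\end{enumerate}
\end{theorem}

\section{Pathwise Convergence Rate}

\subsection{A Finite Run}

The discrepancy controls the errors at a fixed point, whereas the algorithm meets them along a moving path. We bridge this gap with two estimates that support each other. While the objective stays low, convexity makes the path $\frac12$-H\"older in time. Along such a path the accumulated error is small, and this keeps the objective low.

Three known devices are used. We treat a block of steps as one step, as is done with epochs for shuffling methods \cite{MKR}. We sum the errors along the path by bisection, as in Young integration \cite{Young,CG}. We pass from averages to the last value by the suffix argument of Shamir and Zhang \cite{SZ}.

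\begin{lemma}\label{l:level}
There is an absolute constant $c_0\in(0,\frac14]$ with the following property. Let assumption \ref{a:run} hold with $L=1$ and $F_*=0$. Let $J\ge1$ and $\tau=c_0/J$, and suppose that
\[
F(z_0)\le1,\quad A_{0,n}\le e^J,\quad \alpha_t\le\tau,\quad\|w_t-z_t\|\le\tau^2,\quad \D_K(s,t)\le\tau^2\big(1+\sqrt{A_{s,t}}\big)
\]
throughout the run. Then:
\begin{enumerate}
\item $F(z_t)\le2$ for all $t\le n$.
\item If $A_{0,n}\ge5R^2$, then $F(z_t)\le\frac12$ for some $t$ with $A_{0,t}\le4R^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $C$ and $C_1$ are absolute constants that do not depend on $c_0$. Put $\Lambda=1+\log_2(e^J/\tau)$. Since
\[
\tau\Lambda=\tau+c_0\log_2e+\tau\log_2(1/\tau)\qquad\text{and}\qquad\tau\le c_0,
\]
we can make $\tau\Lambda$ as small as we wish, uniformly in $J$, by decreasing $c_0$. In particular we may assume $\tau\Lambda\le1$.

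Let $t_0=0$, and let $t_{k+1}$ be the first $t\le n$ with $A_{t_k,t}\ge\tau$, as long as there is one. This defines $t_0<\dots<t_N$ with $N\le e^J/\tau$. The full blocks have lengths $\tau_k=A_{t_k,t_{k+1}}\in[\tau,2\tau)$, and the leftover block $[t_N,n]$ has length less than $\tau$. Write
\[
x_k=z_{t_k},\qquad f_k=F(x_k),\qquad S_{j,k}=A_{t_j,t_k},\qquad E_{j,k}=\sum_{t_j\le i<t_k}\alpha_i(F-\ell_i).
\]
As $K$ is convex, $E_{j,k}$ is Lipschitz on $K$ with constant $\tau^2(1+\sqrt{S_{j,k}})$.

\textbf{Step 1: one block.} Suppose $f_k\le2$. Then $\|\nabla F(x_k)\|\le3$ by \eqref{eq:self}. Let $\rho$ be the maximum of $\|z_t-x_k\|$ over the block starting at $t_k$, endpoints included. Within this block,
\[
x_k-z_t=A_{t_k,t}\nabla F(x_k)+\sum_{i=t_k}^{t-1}\alpha_i(\nabla\ell_i-\nabla F)(x_k)+\sum_{i=t_k}^{t-1}\alpha_i\big(\nabla\ell_i(w_i)-\nabla\ell_i(x_k)\big).
\]
Using $y^\gamma\le1+y$, we get $\rho\le6\tau+2\tau^2+2\tau(1+\rho+\tau^2)$. Since $\tau\le\frac14$, this gives $\rho\le18\tau$. By \eqref{eq:descent},
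\begin{equation}\label{eq:inblock}
F(z_t)\le f_k+C\tau\quad\text{throughout the block.}
\end{equation}
Also $\|w_i-x_k\|\le19\tau$ in the block, so \eqref{eq:three} gives $\ip{\nabla\ell_i(w_i)}{x_k-u}\ge\ell_i(x_k)-\ell_i(u)-C\tau$ for every $u$. If $k<N$, we expand $\|x_{k+1}-u\|^2$ and use $\|x_{k+1}-x_k\|\le18\tau$ to obtain
\begin{equation}\label{eq:block}
\tfrac12\|x_{k+1}-u\|^2+\tau_k\big(f_k-F(u)\big)\le\tfrac12\|x_k-u\|^2+E_{k,k+1}(x_k)-E_{k,k+1}(u)+C\tau^2 .
\end{equation}

We now prove by induction on $m\le N$ that
\begin{equation}\label{eq:ind}
f_k\le\tfrac32\quad\text{and}\quad\|x_k-x_j\|\le3\sqrt{(k-j)\tau}\qquad\text{for }0\le j\le k\le m .
\end{equation}
This is clear for $m=0$. Assume it for some $m<N$.

\textbf{Step 2: the error along the path.} For $0\le j<k\le m+1$ put
\[
\Gamma_{j,k}=\sum_{i=j}^{k-1}E_{i,i+1}(x_i)-E_{j,k}(x_j),\qquad \nu=k-j .
\]
Then $\Gamma_{j,j+1}=0$. If $j<l<k$, then $l\le m$, so \eqref{eq:ind} and the Lipschitz bound give
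\[
|\Gamma_{j,k}-\Gamma_{j,l}-\Gamma_{l,k}|=|E_{l,k}(x_l)-E_{l,k}(x_j)|\le3\tau^2\big(\sqrt{\nu\tau}+2\nu\tau\big).
\]
Split $[j,k]$ into two parts as evenly as possible, and repeat until all parts have length one. This takes $\lceil\log_2\nu\rceil\le\Lambda$ rounds. In round $g=0,1,\dots$ we split at most $2^g<\nu$ intervals, of total length at most $\nu$. By Cauchy--Schwarz, that round contributes at most $3\tau^2(\sqrt{2^g\nu\tau}+2\nu\tau)$. Summing over the rounds,
\[
|\Gamma_{j,k}|\le C\nu\tau^2(\sqrt\tau+\tau\Lambda)\le C\nu\tau^2 .
\]
Now sum \eqref{eq:block} and use $\nu\tau\le S_{j,k}$. For $u\in K$ and $0\le j<k\le m+1$ we get
\begin{equation}\label{eq:evi}
\tfrac12\|x_k-u\|^2+\sum_{i=j}^{k-1}\tau_i\big(f_i-F(u)\big)\le\tfrac12\|x_j-u\|^2+\tau^2\big(1+\sqrt{S_{j,k}}\big)\|x_j-u\|+C_1\tau S_{j,k}.
\end{equation}

\textbf{Step 3: closing the induction.} Take $k=m+1$ and $u=x_j$ in \eqref{eq:evi}. Since $f_i\ge0$, for small $c_0$ we have
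\[
\|x_{m+1}-x_j\|^2\le2S_{j,m+1}(f_j+C_1\tau)\le8(m+1-j)\tau .
\]
This is the second half of \eqref{eq:ind} for $m+1$.

The same choice shows that the suffix averages $\bar f_j=S_{j,m+1}^{-1}\sum_{i=j}^m\tau_if_i$ satisfy $\bar f_j\le f_j+C_1\tau$. Hence, for $j<m$,
\[
\bar f_{j+1}-\bar f_j=\frac{\tau_j(\bar f_j-f_j)}{S_{j+1,m+1}}\le\frac{2C_1\tau}{m-j}.
\]
It follows that $f_m=\bar f_m\le\bar f_0+2C_1\tau\Lambda\le1+3C_1\tau\Lambda$. By \eqref{eq:inblock}, $f_{m+1}\le1+3C_1\tau\Lambda+C\tau$, which is at most $\frac32$ for small $c_0$. Thus \eqref{eq:ind} holds for $m=N$, and \eqref{eq:evi} holds for all $j<k\le N$. Claim 1 follows from \eqref{eq:inblock}.

\textbf{Step 4: descent.} Let $u\in K\cap W_*$ satisfy $\|z_0-u\|\le R$. If $R<\frac12$, then $F(z_0)\le R^{1+\gamma}\le\frac12$ and we take $t=0$. Otherwise $S_{0,N}>5R^2-\tau\ge4R^2$. Let $k$ be the first index with $S:=S_{0,k}\ge4R^2$. Then $S\ge1$ and $(1+\sqrt S)R\le S$. So \eqref{eq:evi} with $j=0$ gives
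\[
\min_{i<k}f_i\le\tfrac18+\tau^2+C_1\tau\le\tfrac12
\]
for small $c_0$. Since $S_{0,i}<4R^2$ for $i<k$, claim 2 follows.
\end{proof}

\begin{proof}[Proof of theorem \ref{t:finite}]
We may assume $F_*=0$. Put $\tau=c_0/J$ and $M_0=\max\{10R^2/A_{0,n},\ \e/\tau^4\}$. For $M\ge M_0$ let $\lambda=(M/L)^{1/(1+\gamma)}\ge h$. Divide all points by $\lambda$, replace each function $f$ by $f(\lambda\,\cdot)/M$, and multiply the step sizes by $M/\lambda^2$. The recursion is preserved, and the functions become $(\gamma,1)$-smooth.

We check the hypotheses of lemma \ref{l:level}. Since $M/\lambda^2=L\lambda^{\gamma-1}\le Lh^{\gamma-1}=1/\theta$, the new steps are at most $\tau$ and their sum is at most $e^J$. The displacements $w_t-z_t$ and the discrepancy are divided by $\lambda$, and
\[
\frac h\lambda=\Big(\frac\e M\Big)^{\frac1{1+\gamma}}\le\sqrt{\frac\e M}\le\tau^2,\qquad
\frac{\sqrt{\e A_{s,t}}}\lambda\le\tau^2\sqrt{\frac{MA_{s,t}}{\lambda^2}} .
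\]
So the lemma applies to the part of the run that starts at any $s$ with $F(z_s)\le M$. In the original units it says:
\begin{enumerate}
\item[(i)] $F(z_n)\le2M$;
\item[(ii)] if $A_{s,n}\ge5R^2/M$, then $F(z_t)\le M/2$ for some $t\ge s$ with $A_{s,t}\le4R^2/M$.
\end{enumerate}

Let $M_i=2^iM_0$. We claim that for each $i\ge0$ there is $s_i$ with $F(z_{s_i})\le M_i$ and $A_{0,s_i}\le4R^2/M_i$. For large $i$ take $s_i=0$. Given $s_i$ with $i\ge1$, we have $A_{s_i,n}\ge10R^2/M_0-4R^2/M_i\ge5R^2/M_i$. Then (ii) provides $s_{i-1}$ with $A_{0,s_{i-1}}\le8R^2/M_i=4R^2/M_{i-1}$. This proves the claim, and (i) at $s_0$ gives $F(z_n)\le2M_0$.
\end{proof}

\subsection{Stochastic Heavy Ball}

As in \cite{LY,Hud}, put $v_t=w_t-w_{t-1}$ and $z_t=w_t+\frac\beta{1-\beta}v_t$. In this subsection we divide $F$, $\ell_t$ and $L$ by $1-\beta$ and keep their names. This affects neither the hypotheses nor the conclusion of theorem \ref{t:main}(1), and \eqref{eq:shb} becomes
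\begin{equation}\label{eq:zv}
z_{t+1}=z_t-\alpha_t\nabla\ell_t(w_t),\qquad v_{t+1}=\beta v_t-(1-\beta)\alpha_t\nabla\ell_t(w_t).
\end{equation}

Condition $(D_r)$ only gives information on bounded sets. Convexity of the losses carries enough of it to infinity to confine the run.

\begin{proposition}\label{p:bounded}
Let assumptions \ref{a:loss} and \ref{a:step} hold. If $W_*$ is bounded and $(D_r)$ holds for some $r>0$, then $(w_t)$ is bounded.
\end{proposition}

\begin{proof}
Translate so that $0\in W_*$ and $F_*=0$. Let $K=\{\|w\|\le\rho\}$ contain $W_*$ in its interior, and let $\mu>0$ be the minimum of $F$ on $\partial K$. For large $s$, all pairs $s<t$ with $A_{s,t}\le2$ are $r$-admissible. Hence
\[
\delta_s:=\sup\{\D_K(s,t):A_{s,t}\le2\}\to0 .
\]
Put $\zeta_t=\nabla\ell_t(0)$, $B_t(w)=\ell_t(w)-\ell_t(0)-\ip{\zeta_t}w$ and $G_t=\nabla B_t(w_t)$. The function $B_t$ is non-negative, convex and $(\gamma,L)$-smooth. Since $(1+\gamma)/\gamma\ge2$, \eqref{eq:self} gives
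\begin{equation}\label{eq:G}
\|G_t\|^2\le C\big(1+B_t(w_t)\big).
\end{equation}
Define $u_1=0$ and $u_{t+1}=\beta u_t-(1-\beta)\alpha_tG_t$. Then $\|u_{t+1}\|^2\le\beta\|u_t\|^2+\alpha_t^2\|G_t\|^2$. Because $\nabla F(0)=0$, we have $\|\alpha_t\zeta_t\|\le\delta_t$ for large $t$, and therefore $v_t-u_t\to0$.

Fix a large $s$, and let $t$ be the first index with $A_{s,t}\ge1$, so that $A_{s,t}\le2$. The constants $c,C>0$ below do not depend on $s$. For $s\le i\le t$ put
\[
y_i=z_i+\sum_{j=s}^{i-1}\alpha_j\zeta_j,\qquad V_i=\|y_i\|^2+\|u_i\|^2 .
\]
Then $y_{i+1}=y_i-\alpha_iG_i$, $\|y_i-z_i\|\le\delta_s$ and $\|w_i-y_i\|\le1+C\|u_i\|$. By convexity and \eqref{eq:G},
\[
\ip{G_i}{y_i}\ge B_i(w_i)-\|G_i\|\,\|w_i-y_i\|\ge\tfrac34B_i(w_i)-C(1+\|u_i\|^2).
\]
Since $\alpha_i\to0$, for large $s$ this yields
\[
V_{i+1}\le V_i-\alpha_iB_i(w_i)-\tfrac{1-\beta}2\|u_i\|^2+C\alpha_i .
\]
Consequently $V_i\le V_s+C$ on $[s,t]$, and
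\begin{equation}\label{eq:Q}
V_t\le V_s-Q+C,\qquad Q:=\sum_{i=s}^{t-1}\Big(\alpha_iB_i(w_i)+\tfrac{1-\beta}2\|u_i\|^2\Big).
\end{equation}

We next bound $Q$ from below. By Cauchy--Schwarz and \eqref{eq:G}, $\|y_i-y_s\|^2\le C(1+Q)$. Hence $\|w_i-y_s\|^2\le C(1+Q)$ for $s\le i<t$, and \eqref{eq:descent} gives $B_i(y_s)\le C(1+B_i(w_i)+Q)$. So the convex function $\bar B=\sum_{i=s}^{t-1}\alpha_iB_i$ satisfies $\bar B(y_s)\le C(1+Q)$.

On the other hand, $\bar B(0)=0$ and $\|\nabla\bar B-A_{s,t}\nabla F\|\le2\delta_s$ on $K$. Thus $\bar B\ge\mu-2\delta_s\rho\ge\mu/2$ on $\partial K$. By convexity, $\bar B(y)\ge\mu\|y\|/(2\rho)$ outside $K$. It follows that $\|y_s\|\le C(1+Q)$. As $\|u_s\|^2\le CQ$, we get $\sqrt{V_s}\le C(1+Q)$, and \eqref{eq:Q} becomes $V_t\le V_s-c\sqrt{V_s}+C$.

Finally let $U_i=\|z_i\|^2+\|u_i\|^2$. We have $U_s=V_s$ and $\sqrt{U_i}\le\sqrt{V_i}+\delta_s$. So for large $s$,
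\[
U_t\le U_s-\tfrac c2\sqrt{U_s}+C,\qquad \max_{s\le i\le t}\sqrt{U_i}\le\sqrt{U_s+C}+1 .
\]
Applying this to consecutive windows shows that $(U_i)$ is bounded. Hence $z_t$, $v_t$ and $w_t$ are bounded.
\end{proof}

\begin{proof}[Proof of theorem \ref{t:main}(1)]
By proposition \ref{p:bounded}, the run is bounded in either case. Let $K$ be a ball containing all $w_t$, all $z_t$, and the projections of the $z_t$ onto $W_*$. Apply \eqref{eq:Dr} to one step and use $r\le(1+\gamma)p$:
\[
\alpha_s\|\nabla\ell_s(w_s)\|\lesssim s^{-p}+s^{-r/(1+\gamma)}+s^{-(r+p)/2}\lesssim s^{-r/(1+\gamma)} .
\]
The recursion for $v_t$ then gives $\|w_t-z_t\|\lesssim t^{-r/(1+\gamma)}$.

For large $T$, let $T_0$ be the smallest integer with $T_0\ge T/2$ and $A_{T_0,T}\le(T/2)^r$. Then $A_{T_0,T}\gtrsim T^{\min\{r,1-p\}}$, and every pair $s<t$ in $[T_0,T]$ is $r$-admissible. We apply theorem \ref{t:finite} on $[T_0,T]$ with $\e=C_2T^{-r}$. If the constant $C_2$ is large, the hypotheses on $w_t-z_t$ and on $\D_K$ hold. Moreover $J\lesssim\log T$ and
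\[
\alpha_t/\theta\lesssim T^{-p+r\frac{1-\gamma}{1+\gamma}}\le T^{-\gamma p},
\]
so the hypothesis on the steps holds for large $T$. With $R_T=\sup_{t\ge T/2}\operatorname{dist}(z_t,W_*)$, we obtain
\[
F(z_T)-F_*\lesssim R_T^2\,T^{-\min\{r,1-p\}}+T^{-r}\log^4T .
\]
In particular $F(z_T)\to F_*$. Since $(z_t)$ is bounded, this forces $R_T\to0$. Both rates now follow for $z_T$. They pass to $w_T$ by \eqref{eq:double}, because $\|w_T-z_T\|^{1+\gamma}\lesssim T^{-r}$.
\end{proof}

\subsection{Necessity}

\begin{proof}[Proof of theorem \ref{t:main}(2)]
Choose $k$ with $r/k\le(r-r')/2$, and let $m_j=k(1+\gamma)/j$ for $1\le j\le k$. Consider the run for $F_m$ with $m=m_j$. Since $\psi_m(x)=|x|^m/m$ near $0$, the hypothesis gives
\[
\|w_t\|+\|z_t\|\lesssim t^{-r/m},\qquad\|\nabla F_m(w_t)\|\lesssim t^{-r+r/m}.
\]
By \eqref{eq:shb}, $\sum_{i=s}^{t-1}\alpha_i\xi_i=(1-\beta)(z_s-z_t)-\sum_{i=s}^{t-1}\alpha_i\nabla F_m(w_i)$. Writing $\lambda_j=s^{-rj/(k(1+\gamma))}$, we conclude that
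\begin{equation}\label{eq:nec}
\Big\|\sum_{i=s}^{t-1}\alpha_i\xi_i\Big\|\lesssim\min_{1\le j\le k}\Big(\lambda_j+\frac{s^{-r}A_{s,t}}{\lambda_j}\Big).
\end{equation}

Let $(s,t)$ be $r'$-admissible. Then $X=\max\{s^{-r/(1+\gamma)},\sqrt{s^{-r}A_{s,t}}\}$ lies between $\lambda_k$ and $\lambda_0=1$. Pick $j\ge1$ with $\lambda_j\le X\le\lambda_{j-1}$. As $\lambda_{j-1}\le s^{r/k}\lambda_j$, the right side of \eqref{eq:nec} is at most
\[
X+X^2/\lambda_j\le2s^{(r-r')/2}X\le2\max\big\{s^{-r'/(1+\gamma)},\sqrt{s^{-r'}A_{s,t}}\big\}.
\]
This is $(D_{r'})$.
\end{proof}

The next lemma shows that $1-p$ cannot be exceeded. Flat objectives are a standard source of such bounds; see for instance \cite{OPW}.

\begin{lemma}\label{l:flat}
Let assumption \ref{a:step} hold and let $m>2$. For small $c>0$, the run on $\R$ with $\ell_t=F=c\psi_m$ and $w_0=1$ satisfies $F(w_t)\gtrsim t^{-(1-p)m/(m-2)}$.
\end{lemma}

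\begin{proof}
Choose $\delta\in(0,1)$ with $\beta':=\beta(1-\delta)^{1-m}<1$, and let $c\le\delta(1-\beta')/\sup_t\alpha_t$. Suppose that $(1-\delta)w_s\le w_{s+1}\le w_s$ for all $s<t$. Then
\[
0\le w_t-w_{t+1}=c\sum_{s=1}^t\beta^{t-s}\alpha_sw_s^{m-1}\le c\,w_t^{m-1}\sum_{s=1}^t(\beta')^{t-s}\alpha_s\le\delta w_t .
\]
By induction this holds for every $t$. Therefore
\[
w_{t+1}^{2-m}-w_t^{2-m}\le(m-2)w_{t+1}^{1-m}(w_t-w_{t+1})\lesssim\sum_{s=1}^t(\beta')^{t-s}\alpha_s .
\]
Summing gives $w_t^{2-m}\lesssim t^{1-p}$, and the claim follows.
\end{proof}

\section{Almost Sure Convergence Rate}

\subsection{Upper Bounds}

\begin{lemma}\label{l:growth}
Let assumption \ref{a:step} hold, and let $b\ge0$ and $H\in[0,1)$. Suppose that for every ball $K$ and every $\eta>0$,
\begin{equation}\label{eq:growth}
\D_K(s,s+n)\lesssim s^{\eta-p}(s^b+n^H),\qquad1\le n\le s .
\end{equation}
Then $(D_r)$ holds whenever $0<r<\min\{(1+\gamma)(p-b),\ \vartheta(H)p\}$.
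\end{lemma}

\begin{proof}
Let $(s,s+n)$ be $r$-admissible, and put $A=A_{s,s+n}\asymp ns^{-p}$. Let $X=\max\{s^{-r/(1+\gamma)},\sqrt{s^{-r}A}\}$, so that $X\le1$ and $A\le s^rX^2$. For small $\eta$ we have $s^{\eta-p+b}\le X$. Also
\[
s^{\eta-p}n^H\asymp s^{\eta-p(1-H)}A^H\le\big(s^{\eta-p(1-H)+rH}X^{2H-1}\big)X .
\]
If $H\ge\frac12$, then $X^{2H-1}\le1$. If $H<\frac12$, then $X^{2H-1}\le s^{r(1-2H)/(1+\gamma)}$. In both cases $r<\vartheta(H)p$ makes the bracket at most $1$ for small $\eta$.
\end{proof}

\begin{proof}[Proof of theorem \ref{t:hurst}(1)]
The steps are non-increasing, so summation by parts turns \eqref{eq:hurst} into \eqref{eq:growth} with $b=0$. Since $\vartheta(H)\le1+\gamma$, lemma \ref{l:growth} gives $(D_r)$ for all $r<\vartheta(H)p$. Now apply theorem \ref{t:main}(1).
\end{proof}

For mixing data we verify \eqref{eq:growth} by the classical method of truncation and block coupling \cite{DMR,Rio}.

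\begin{proposition}\label{p:mix}
Under assumptions \ref{a:step} and \ref{a:mix}, almost surely \eqref{eq:growth} holds for all $K$ and $\eta$, with $H=\frac12$ and $b$ as in \eqref{eq:b}.
\end{proposition}

\begin{proof}
By continuity of \eqref{eq:b}, we may assume that $a$ and $q$ are finite. It suffices to treat one ball $K$ and one small $\eta>0$. Implied constants in this proof are non-random. Let $T$ be a power of $2$, and consider windows contained in $[T,4T]$. There the weights $T^p\alpha_i$ are bounded. Put
\[
M=T^{\frac a{q(1+a)}},\qquad m=\big\lceil T^{\frac1{1+a}+\eta}\big\rceil,\qquad\text{so that}\quad TM^{1-q}=T^b,\quad mM\lesssim T^{b+\eta}.
\]

\textbf{Truncation.} Let $\Phi(z)=\sup_{w\in K}\|\nabla\ell(z,w)\|$. By H\"older continuity, $\E\,\Phi(Z_1)^q<\infty$. Define
\[
g(z,w)=\nabla\ell(z,w)\mathbf 1_{\{\Phi(z)\le M\}}-\E\big[\nabla\ell(Z_1,w)\mathbf 1_{\{\Phi(Z_1)\le M\}}\big].
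\]
On $K$ we have $\|g\|\le2M$, and $g(z,\cdot)$ is $\gamma$-H\"older with constant $2L$. Furthermore,
\[
\E\sum_{i=T}^{4T}\sup_{w\in K}\|\nabla\ell_i(w)-\nabla F(w)-g(Z_i,w)\|\lesssim T\,\E\big[\Phi(Z_1)\mathbf 1_{\{\Phi(Z_1)>M\}}\big]\lesssim T^b .
\]
By Markov's inequality, the sum on the left is at most $T^{b+\eta}$ outside an event of probability $O(T^{-\eta})$.

\textbf{Coupling.} Cover $[T,4T]$ by consecutive blocks of length $m$, and let $(Z_i^*)$ be given by lemma \ref{l:prob}(1). The two sequences agree on all blocks outside an event of probability $O(Tm^{-1-a})=O(T^{-\eta})$.

\textbf{Concentration.} Fix $w\in K$ and one coordinate of $T^p\alpha_ig(Z_i^*,w)$. Its sum over a block is centered and is $O(T^{b+\eta})$ in absolute value. Note that $2b-1=(1-a+2a/q)/(1+a)$. By lemma \ref{l:prob}(2), the variance of the block sum is at most a constant times
\[
m\sum_{k=1}^{m}k^{-a(1-2/q)}\lesssim m\big(1+m^{1-a+2a/q}\big)\log(2m)\lesssim mT^{2\eta}(1+T^{2b-1}).
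\]
A window of length $n$ consists of at most $n/m$ complete blocks and at most $2m$ further terms. The further terms contribute $O(T^{b+\eta})$. The complete blocks of either parity are independent, with total variance $O(T^{2\eta}(n+T^{2b}))$. By lemma \ref{l:prob}(3), their sum exceeds $T^{2\eta}(\sqrt n+T^b)$ in absolute value with probability at most $2e^{-cT^\eta}$.

Take a union bound over the windows, the parities, the coordinates and a $T^{-1/\gamma}$-net of $K$. The number of events is polynomial in $T$. Passing from the net to all of $K$ changes each sum by $O(1)$. Thus, with probability $1-O(T^{-\eta})$,
\[
\D_K(s,s+n)\lesssim T^{2\eta-p}(T^b+\sqrt n)\qquad\text{for all }T\le s<2T,\ 1\le n\le s .
\]
The failure probabilities are summable over the powers of $2$. The Borel--Cantelli lemma finishes the proof.
\end{proof}

For independent data, boundedness of the run follows from a standard supermartingale argument.

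\begin{lemma}\label{l:iid}
Let assumptions \ref{a:step} and \ref{a:mix} hold with independent data and $p>\frac12$. Then $(w_t)$ is almost surely bounded.
\end{lemma}

\begin{proof}
Use the form \eqref{eq:zv}, and translate so that $0\in W_*$. Let $\E_t$ denote expectation given $Z_1,\dots,Z_{t-1}$. We have
\[
\E_t\|\nabla\ell_t(w_t)\|^2\le C(1+\|z_t\|^2+\|v_t\|^2),\qquad\|v_{t+1}\|^2\le\beta\|v_t\|^2+\alpha_t^2\|\nabla\ell_t(w_t)\|^2 .
\]
By \eqref{eq:three} with $x=z_t$ and $u=0$,
\[
-\alpha_t\ip{\nabla F(w_t)}{z_t}\le C\alpha_t\|v_t\|^{1+\gamma}\le C(\alpha_t^2+\|v_t\|^2).
\]
So for a large constant $C_3$, the process $V_t=1+\|z_t\|^2+C_3\|v_t\|^2$ satisfies $\E_tV_{t+1}\le(1+C\alpha_t^2)V_t$. Then $V_t/\prod_{i<t}(1+C\alpha_i^2)$ is a non-negative supermartingale, hence almost surely bounded. The product converges because $p>\frac12$.
\end{proof}

\begin{proof}[Proof of theorem \ref{t:mix}(1)]
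Since $\vartheta(\frac12)=1$, proposition \ref{p:mix} and lemma \ref{l:growth} show that almost surely $(D_r)$ holds for all $r<r_1$. Apply theorem \ref{t:main}(1), using lemma \ref{l:iid} if $W_*$ is unbounded.
\end{proof}

\begin{proof}[Proof of corollary \ref{c:iid}]
By \eqref{eq:self}, $\|\nabla\ell(z,w_*)\|^{(1+\gamma)/\gamma}\le C\ell(z,w_*)$. So assumption \ref{a:mix} holds with $a=\infty$ and $q=(1+\gamma)/\gamma\ge2$. Then $b=\gamma/(1+\gamma)<p$ and $r_1=(1+\gamma)p-\gamma$. This exceeds $1-p$ exactly when $p>\frac{1+\gamma}{2+\gamma}$. If $\ell(\cdot,w_*)$ is bounded, we may take $q=\infty$, and then $r_1=p>1-p$.
\end{proof}

\subsection{Lower Bounds}

We prove part 2 of theorems \ref{t:mix} and \ref{t:hurst}. If $r>1-p$, then lemma \ref{l:flat} with large $m$ gives a noiseless example for both. So let $r_*<r\le1-p$.

It suffices to find $r'\in(r_*,r)$ and a scalar noise $(\xi_t)$ of the required kind that almost surely violates $(D_{r'})$. Indeed, take $m_1,\dots,m_k$ from theorem \ref{t:main}(2), and on $\R^k$ put
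\[
F(w)=\sum_{j=1}^k\psi_{m_j}(w^{(j)}),\qquad\ell_t(w)=F(w)+\xi_t\sum_{j=1}^kw^{(j)} .
\]
The coordinates evolve separately. So on the event $F(w_t)=O(t^{-r})$, theorem \ref{t:main}(2) with $d=1$ gives $(D_{r'})$. That event therefore has probability zero.

\begin{proof}[Proof of theorem \ref{t:mix}(2)]
Fix $r'\in(r_*,r)$. The data will be $Z_t=\xi_t$.

\textbf{Case $r'>p$.} Let the $\xi_t$ be independent random signs. Since $r'<1-p$, for large $s$ there is an $r'$-admissible pair $(s,t)$ with $A_{s,t}\asymp s^{r'}$. Under $(D_{r'})$, the sums $\sum_{i=s}^{t-1}\alpha_i\xi_i$ over these pairs would stay bounded. Their variances are of order $s^{r'-p}\to\infty$. By the central limit theorem, the probability that such a sum lies in a given bounded interval tends to zero. So $(D_{r'})$ fails almost surely.

\textbf{Case $r'\le p$.} Now $r'>(1+\gamma)(p-b)$, and in particular $b>0$. First let $a<\infty$. We use a variant of the infinite-server queue model of long memory. Let $(N_j)_{j\in\mathbb Z}$ be i.i.d.\ positive integers with $\Prob(N_j\ge n)=n^{-1-a}$. If $q<\infty$, let $\phi(n)=n^\kappa$ with $0<\kappa<a/q$. If $q=\infty$, let $\kappa=0$ and $\phi(n)=1-1/n$. Put
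\[
Y_t=\max\{\phi(N_j):j\le t<j+N_j\},\qquad\xi_t=Y_t-\E Y_t,\qquad b'=\frac{1+\kappa}{1+a}\le b .
\]
We choose $\kappa$ so that $r'>(1+\gamma)(p-b')$.

The process is stationary, and the maximum is almost surely over a finite non-empty set because $\E N_0<\infty$. If $q<\infty$, then $\E Y_t^q\le\E N_0^{1+\kappa q}<\infty$. If $q=\infty$, then $0\le Y_t<1$, so $\E Y_t<1$. In both cases $\phi(n)-\E Y_0\gtrsim n^\kappa$ for large $n$.

Dropping the indices $j\le0$ from the maximum makes $(Y_t)_{t\ge k}$ independent of $(Y_t)_{t\le0}$. It changes $(Y_t)_{t\ge k}$ with probability at most $\sum_{n>k}n^{-1-a}\le k^{-a}/a$. Hence $\chi(k)\le2k^{-a}/a$.

Let $n_s=\lceil s^{1/(1+a)}\rceil$. The events $\{N_s\ge n_s\}$ are independent and have probabilities of order $1/s$, so almost surely infinitely many occur. For large such $s$, we have $\xi_i\gtrsim n_s^\kappa$ for $s\le i<s+n_s$. Therefore
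\begin{equation}\label{eq:burst}
\Big|\sum_{i=s}^{s+n_s-1}\alpha_i\xi_i\Big|\gtrsim s^{b'-p},\qquad A_{s,s+n_s}\lesssim s^{b'-p}.
\end{equation}
These pairs are $r'$-admissible because $b'<p$. Since $r'>(1+\gamma)(p-b')>p-b'$, both terms on the right of \eqref{eq:Dr}, with $r'$ in place of $r$, are $o(s^{b'-p})$. So $(D_{r'})$ fails.

If $a=\infty$, then $b=1/q$. Choose $b'\in(0,b)$ with $r'>(1+\gamma)(p-b')$. Let the $\xi_t$ be i.i.d.\ and symmetric with $\Prob(|\xi_t|\ge x)=x^{-1/b'}$ for $x\ge1$. They have a finite $q$-th moment, and almost surely $|\xi_s|\ge s^{b'}$ infinitely often. So \eqref{eq:burst} holds with $n_s=1$, and we conclude as before.
\end{proof}

\begin{proof}[Proof of theorem \ref{t:hurst}(2)]
Here $r_*=\vartheta(H)p$. If $H=0$, take $\xi_t=(-1)^t$. It satisfies \eqref{eq:hurst}, and by remark \ref{r:range} it violates $(D_{r'})$ for every $r'>(1+\gamma)p=r_*$.

Let $H>0$, so that $\vartheta(H)<1+\gamma$. Fix $r'$ with $r_*<r'<\min\{r,(1+\gamma)p\}$. Let $(\xi_t)$ be fractional Gaussian noise of index $H$. Every sum of $n$ consecutive terms is centered Gaussian with standard deviation $n^H$. The Gaussian tail bound and the Borel--Cantelli lemma give \eqref{eq:hurst} almost surely.

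Summation by parts gives
\[
\Big|\sum_{i=s}^{s+n-1}\xi_i\Big|\le\frac2{\alpha_{s+n-1}}\max_{l\le n}\Big|\sum_{i=s}^{s+l-1}\alpha_i\xi_i\Big| .
\]
With a small constant $c>0$, define
\[
(n_s,\sigma_s)=\begin{cases}\big(\lfloor cs^{p+r'}\rfloor,\ s^p\big)&\text{if }H\ge\frac12,\\[2pt]
\big(\lceil s^{p-r'(1-\gamma)/(1+\gamma)}\rceil,\ s^{p-r'/(1+\gamma)}\big)&\text{if }H<\frac12.\end{cases}
\]
The pairs $(s,s+n_s)$ are $r'$-admissible for large $s$, and $(D_{r'})$ would imply $|\sum_{i=s}^{s+n_s-1}\xi_i|\lesssim\sigma_s$. In both cases $r'>\vartheta(H)p$ gives $n_s^H/\sigma_s\to\infty$. So for each $C$, the probability that $|\sum_{i=s}^{s+n_s-1}\xi_i|\le C\sigma_s$ tends to zero. Hence $(D_{r'})$ fails almost surely.
\end{proof}

\appendix

\section{Auxiliary Facts}

\begin{lemma}
Let $f$ be $(\gamma,L)$-smooth. Then
\begin{equation}\label{eq:descent}
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\tfrac L{1+\gamma}\|y-x\|^{1+\gamma}.
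\end{equation}
If $f$ is convex, then for all $x,u,w$,
\begin{equation}\label{eq:three}
f(x)-f(u)\le\ip{\nabla f(w)}{x-u}+L\|x-w\|^{1+\gamma}.
\end{equation}
If $f\ge0$, then
\begin{gather}
\|\nabla f(x)\|\le f(x)+L,\qquad\|\nabla f(x)\|^{\frac{1+\gamma}\gamma}\le\tfrac{1+\gamma}\gamma L^{1/\gamma}f(x),\label{eq:self}\\
f(y)\le2f(x)+2L\|y-x\|^{1+\gamma}.\label{eq:double}
\end{gather}
\end{lemma}

\begin{proof}
These inequalities are standard. Integrating the gradient along a segment gives \eqref{eq:descent}. For \eqref{eq:three}, bound $f(x)$ by \eqref{eq:descent} based at $w$, and subtract $f(u)\ge f(w)+\ip{\nabla f(w)}{u-w}$.

If $f\ge0$, a step of length $\rho$ against the gradient in \eqref{eq:descent} gives $\rho\|\nabla f(x)\|\le f(x)+L\rho^{1+\gamma}/(1+\gamma)$. The choices $\rho=1$ and $\rho=(\|\nabla f(x)\|/L)^{1/\gamma}$ give \eqref{eq:self}. Adding \eqref{eq:descent} at $y$ and at $2x-y$ gives \eqref{eq:double}.
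\end{proof}

\begin{lemma}\label{l:prob}
Let $(Z_t)$ be a stationary sequence of random vectors with absolute regularity coefficients $\chi(k)$.
\begin{enumerate}
\item (Berbee \cite{Ber}, in the block form of \cite{DMR}.) Cut the sequence into consecutive blocks $U_1,U_2,\dots$ of length $m$. On an enlarged probability space there are blocks $U_j^*$ such that $U_j^*$ has the law of $U_j$ and $\Prob(U_j^*\ne U_j)\le\chi(m)$. The odd-numbered $U_j^*$ are independent, and so are the even-numbered ones.
\item (Davydov \cite{Dav}.) For $q>2$ and real $f$,
\[
|\operatorname{Cov}(f(Z_i),f(Z_{i+k}))|\le C\,\chi(k)^{1-2/q}\,\big(\E|f(Z_1)|^q\big)^{2/q}
\]
with an absolute constant $C$. For $q=2$ the same holds without the factor in $\chi$, by Cauchy--Schwarz.
\item (Bernstein.) If the $X_j$ are independent and centered, $|X_j|\le B$ and $\sum_j\E X_j^2\le V$, then
\[
\Prob\Big(\Big|\sum_jX_j\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2V+2Bx/3}\Big).
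\]
\end{enumerate}
\end{lemma}

\end{document}
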